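# Sharp almost sure rates for the Lasso and its residual bootstrap

Claude

*Autonomous unpublished manuscript*

## Abstract

Chatterjee and Lahiri (2010) proved that the normalized Lasso error $\mathbf T_n=\sqrt n(\hat{\boldsymbol\beta}_n-\boldsymbol\beta)$ is $O(\log n)$ almost surely. We determine how far this bound can be improved. The dimension is fixed, the design is nonrandom with a positive definite limiting Gram matrix, the errors are iid and centered with finite variance, and the penalty $\lambda_n$ is such that $\lambda_n/\sqrt n$ converges. In this class the sharp bound is
$$\|\mathbf T_n\|^2=o(\log n\cdot\log\log n\cdot\log\log\log n\cdots),$$
where the product contains all iterated logarithms that exceed one. This follows from a necessary and sufficient integral test, which also identifies the design moment needed for the law of the iterated logarithm and the thresholds that make the modified residual bootstrap strongly consistent. Over all estimators, the best almost sure bound on the normalized error throughout the class is $\exp\{o(\sqrt{\log\log n})\}$. When $\lambda_n/\sqrt n$ has a positive limit, the same scale determines the smallest nonzero coefficients that a strongly consistent bootstrap can handle on every design.

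*AMS Subject Classification:* Primary: 62J07; Secondary: 60F15, 62G09.

*Keywords and Phrases:* Integral test; Iterated logarithm; Lower bound; Penalized regression; Strong consistency.

## 1 Introduction

Let the observations follow the linear model
$$y_i=\mathbf x_i'\boldsymbol\beta+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
with nonrandom $\mathbf x_1,\mathbf x_2,\ldots\in\mathbb R^p$, fixed $p$, and iid errors of mean zero and finite variance. The Lasso of (Tib96) is
$$\hat{\boldsymbol\beta}_n=\operatorname*{argmin}_{\mathbf u\in\mathbb R^p}\ \sum_{i=1}^n(y_i-\mathbf x_i'\mathbf u)^2+\lambda_n\sum_{j=1}^p|u_j|.\tag{1.2}$$
Put $\mathbf T_n=\sqrt n(\hat{\boldsymbol\beta}_n-\boldsymbol\beta)$ and $\mathbf C_n=n^{-1}\sum_{i\le n}\mathbf x_i\mathbf x_i'$. We work in the setting of (KF00), where $\mathbf C_n$ has a positive definite limit and $\lambda_n/\sqrt n\to\lambda_0<\infty$.

Chatterjee and Lahiri (CL10) showed that the residual bootstrap distribution of $\mathbf T_n$ has a random limit when $\lambda_0>0$ and some $\beta_j$ vanishes. They also proved, as a result of separate interest, that $\|\mathbf T_n\|=O(\log n)$ almost surely. Their conditions include $n^{-1}\sum_{i\le n}\|\mathbf x_i\|^3=O(1)$, although the proof of this bound uses only second moments. The bound later became the basis for repairing the bootstrap. The strongly consistent methods of (CL11a) and (DL19) set small estimated coefficients to zero, using a threshold of larger order than $n^{-1/2}\log n$.

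Some improvements are available from the theory of least squares. The results of (LRW79) yield $\|\mathbf T_n\|^2=o((\log n)^{1+\delta})$ for each $\delta>0$. More generally, the series argument used in (CL10) yields $o(h(n))$ for nondecreasing $h$ with $\sum 1/(nh(n))<\infty$. Laws of the iterated logarithm are known for regular weights (CT73) and under higher error moments (LW82). Errors with fewer than two moments are treated in (CZF96) and, for the Lasso, in (CL11b). We know of no matching upper and lower bounds for the setting of (KF00).

In this paper we give such bounds. For a given moment condition on the design, Theorem 3.1 provides an integral test that is necessary and sufficient for $\|\mathbf T_n\|^2=O(h(n))$ to hold for all designs and error laws in the class. With no extra moment condition, the critical function is the product of all iterated logarithms. The series $\sum 1/(nh(n))$ diverges for this function, so the series argument cannot reach it. Under the third moment condition of (CL10), an exact law of the iterated logarithm holds, and the test shows how far that condition can be weakened. Corollary 3.3 gives the corresponding sharp thresholds for the bootstrap.

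We then ask whether a different estimator or a different bootstrap can do better. The answer is yes, but not as well as the iterated logarithm. The best worst-case almost sure rate of estimation is $n^{-1/2}\exp\{o(\sqrt{\log\log n})\}$. For $\lambda_0>0$, every strongly consistent estimator of the law of $\mathbf T_n$ fails, on suitable designs, along coefficients of this size. These lower bounds hold for one fixed and known error law.

Several of our tools come from earlier work. The use of a counting function for weighted iid sums is due to (JOP65); see also (CZF96) and (CoL09). The new step in Theorem 3.1 is to determine exactly when this function is linearly bounded throughout a class of designs. The lower bounds for arbitrary procedures adapt the change of measure over many scales that goes back to (Far64). Our matching estimator combines robust tests in the manner of (Bir83) with quadratic bounds in the manner of (Cat12).

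Section 2 describes the procedures, Section 3 states the results, and Section 4 contains the proofs.

## 2 Description of the bootstrap methods

Write $\mathbf P_{\boldsymbol\beta}$ for the law of the responses in (1.1), and $G_{n,\boldsymbol\beta}$ for the law of $\mathbf T_n$. Let $\varrho$ be the Prohorov metric. An estimator $\tilde G_n$, computed from the first $n$ observations, is *strongly consistent at* $\boldsymbol\beta$ if $\varrho(\tilde G_n,G_{n,\boldsymbol\beta})\to0$ almost surely under $\mathbf P_{\boldsymbol\beta}$.

Given a pilot estimator $\mathbf b_n$, draw $e_1^*,\dots,e_n^*$ with replacement from the centered values of the residuals $y_i-\mathbf x_i'\mathbf b_n$. Let $\boldsymbol\beta_n^*$ be the solution of (1.2) for the responses $y_i^*=\mathbf x_i'\mathbf b_n+e_i^*$. Denote the conditional law of $\mathbf T_n^*=\sqrt n(\boldsymbol\beta_n^*-\mathbf b_n)$ by $\hat G_n[\mathbf b_n]$.

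The method studied in (CL10) is $\hat G_n[\hat{\boldsymbol\beta}_n]$. The *modified bootstrap* of (CL11a) is $\hat G_n[\mathsf H_{a_n}\hat{\boldsymbol\beta}_n]$, where $\mathsf H_a\mathbf b$ has components $b_j\mathbf 1(|b_j|>a)$.

We also need a pilot that is less sensitive to a large error at an influential design point. Let $\bar{\boldsymbol\beta}_n$ be the least squares estimator, let $\hat\sigma_n^2$ be its mean squared residual, and put $\tau_n=1+\lceil\hat\sigma_n\rceil$. For $2^{m-1}<n\le2^m$, define
$$L(s,z)=\frac12+\frac{(1+sz)^2}{2(1+s^2)},\qquad \Theta_m=\{\boldsymbol\theta\in2^{-m/2}\mathbb Z^p:\|\boldsymbol\theta\|\le m^22^{-m/2}\},$$
$$Q_n(\mathbf b)=\max_{\boldsymbol\theta\in\Theta_m}\sum_{i=1}^n\log L\Big(\mathbf x_i'\boldsymbol\theta,\frac{y_i-\mathbf x_i'\mathbf b}{\tau_n}\Big).\tag{2.1}$$
Let $\check{\boldsymbol\beta}_n$ be the lexicographically smallest minimizer of $Q_n$ over the ball $\|\mathbf b-\bar{\boldsymbol\beta}_n\|\le m2^{-m/2}$. This estimator uses no knowledge of the error law. It is translation equivariant, so $\check{\boldsymbol\beta}_n-\boldsymbol\beta$ is a function of the design and the errors alone. Estimators may be defined arbitrarily for the finitely many $n$ with singular $\mathbf C_n$.

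## 3 Main results

Let $\psi:[0,\infty)\to[1,\infty)$ be nondecreasing. We use the following conditions.

(C.1) $\mathbf C_n\to\mathbf C$, a positive definite matrix.

(C.2) $\lambda_n\ge0$ and $\lambda_n/\sqrt n\to\lambda_0\in[0,\infty)$.

(C.3) The $\epsilon_i$ are iid with mean zero and variance $\sigma^2\in(0,\infty)$.

(C.4) $n^{-1}\sum_{i\le n}\|\mathbf x_i\|^2\psi(\|\mathbf x_i\|^2)=O(1)$.

For $\psi\equiv1$, condition (C.4) follows from (C.1). The conditions of (CL10) correspond to $\psi(u)=1+\sqrt u$. Put
$$\ell_1(u)=\log\max(e,u),\qquad \ell_{k+1}=\ell_1\circ\ell_k,\qquad \Lambda(u)=\prod_{k\ge1}\ell_k(u).$$
For each $u$, only finitely many factors differ from one.

**Theorem 3.1** (INTEGRAL TEST). *Fix $p$, $\boldsymbol\beta$ and a penalty sequence satisfying (C.2). Let $h:[1,\infty)\to[1,\infty)$ be nondecreasing with $\liminf_{u\to\infty}h(u)/\ell_2(u)>0$, and define*
$$\Gamma(h,\psi)=\sup_{t\ge1}\int_1^{e^t}\frac{du}{u\,h(tu)\,\psi(u)}.\tag{3.1}$$

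*(a) Suppose that $\Gamma(h,\psi)<\infty$ and that (C.1), (C.3) and (C.4) hold. Then $\|\mathbf T_n\|^2=O(h(n))$ a.s. If $h/\ell_2\to\infty$, then $\|\mathbf T_n\|^2=o(h(n))$ a.s. If $h=\ell_2$, then for each $\mathbf a\in\mathbb R^p$,*
$$\limsup_{n\to\infty}\frac{(\mathbf a'\mathbf T_n)^2}{2\log\log n}=\sigma^2\mathbf a'\mathbf C^{-1}\mathbf a\quad\text{a.s.}\tag{3.2}$$

*(b) Suppose that $\Gamma(h,\psi)=\infty$. Then there are a design and a symmetric error law satisfying (C.1), (C.3) and (C.4), with $\mathbf C=\mathbf I$, for which $\limsup_n T_{n,j}^2/h(n)=\infty$ a.s. for every $j$.*

The two cases of most interest are $\psi\equiv1$ and $h=\ell_2$.

**Corollary 3.2** (SHARP RATE AND SHARP DESIGN MOMENT). *Assume (C.2).*

*(a) Under (C.1) and (C.3), $\|\mathbf T_n\|^2=o(\Lambda(n))$ a.s. For every positive sequence $\delta_n\to0$, some design and error law satisfying these conditions give $\limsup_n\|\mathbf T_n\|^2/(\delta_n\Lambda(n))=\infty$ a.s.*

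*(b) Let $\psi_*=\Lambda/\ell_2=\ell_1\ell_3\ell_4\cdots$. Then (3.2) holds under (C.1), (C.3) and (C.4) with $\psi=\psi_*$. For every $\psi=o(\psi_*)$, some design and error law satisfying these conditions give $\limsup_n\|\mathbf T_n\|^2/\log\log n=\infty$ a.s.*

Thus, under the full conditions of (CL10), their $\log n$ can be replaced by $\sqrt{\log\log n}$. Under the conditions that their proof uses, it can be replaced by $\sqrt{\Lambda(n)}$, but not by $\sqrt{\ell_1(n)\cdots\ell_k(n)}$ for any fixed $k$.

The identical distribution of the errors is essential here. We show below that $\sum 1/(i\Lambda(i))=\infty$, so there are $1\le k_i\uparrow\infty$ with $\sum1/(k_i\,i\Lambda(i))=\infty$. Take $p=1$ and $x_i=1$. Let the errors be independent and symmetric, with $\epsilon_i^2=k_i\,i\Lambda(i)$ with probability $1/(k_i\,i\Lambda(i))$, and $\epsilon_i=0$ otherwise. All variances equal one, yet $T_n^2/\Lambda(n)$ is almost surely unbounded by the Borel–Cantelli lemma.

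The same test governs the bootstrap.

**Corollary 3.3** (SHARP BOOTSTRAP THRESHOLDS). *Suppose that (C.2) holds with $\lambda_0>0$, and that $\boldsymbol\beta$ has a zero component.*

*(a) Let $a_n=\sqrt{h(n)/n}\to0$, with $h$ as in Theorem 3.1 and $h/\ell_2\to\infty$. The modified bootstrap is strongly consistent at $\boldsymbol\beta$ for all designs and error laws satisfying (C.1), (C.3) and (C.4) if and only if $\Gamma(h,\psi)<\infty$.*

*(b) Assume (C.1), (C.3) and (C.4) with $\psi=\psi_*$. Let $a_n=\sqrt{c\,\ell_2(n)/n}$ and $c_0=2\sigma^2\max_{j:\beta_j=0}(\mathbf C^{-1})_{jj}$. The modified bootstrap is strongly consistent at $\boldsymbol\beta$ if $c>c_0$, and is not if $0<c<c_0$.*

In particular, under (C.1)–(C.3) the threshold $\sqrt{\Lambda(n)/n}$ always gives strong consistency, while no constant multiple of $\sqrt{\log n/n}$ does so for every design and error law. This distinction concerns almost sure convergence only. Consistency in probability holds whenever $a_n\to0$ and $\sqrt n\,a_n\to\infty$.

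We now turn to arbitrary procedures. The appropriate loss is
$$K_n(\boldsymbol\theta)=\sum_{i=1}^n\log\{1+(\mathbf x_i'\boldsymbol\theta)^2\}.$$
The lower bounds use the density
$$f(z)=\frac{2}{\pi(1+z^2)^2},\tag{3.3}$$
which is Student's $t_3$ density rescaled to have variance one.

**Theorem 3.4** (OPTIMAL RATE ON EACH DESIGN). *Let the design satisfy (C.1).*

*(a) Under (C.3), $K_n(\check{\boldsymbol\beta}_n-\boldsymbol\beta)=O(\log\log n)$ a.s. for every $\boldsymbol\beta$.*

*(b) If the errors have density (3.3), then for every sequence of estimators $\tilde{\boldsymbol\beta}_n$ and Lebesgue almost every $\boldsymbol\beta$,*
$$\limsup_{n\to\infty}\frac{K_n(\tilde{\boldsymbol\beta}_n-\boldsymbol\beta)}{\log\log n}\ge\frac1{25}\qquad\mathbf P_{\boldsymbol\beta}\text{-a.s.}$$

Since $K_n(\boldsymbol\theta)\le n\boldsymbol\theta'\mathbf C_n\boldsymbol\theta$, part (b) and (3.2) show that the Lasso has the optimal almost sure rate in the class of (CL10). In the larger class it does not.

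**Corollary 3.5** (OPTIMAL EUCLIDEAN RATE).

*(a) Under (C.1) and (C.3), $\sqrt n\|\check{\boldsymbol\beta}_n-\boldsymbol\beta\|\le\exp\{o(\sqrt{\log\log n})\}$ a.s.*

*(b) For every positive sequence $\delta_n\to0$, there is a design satisfying (C.1) with the following property. If the errors have density (3.3), then for every sequence of estimators and almost every $\boldsymbol\beta$,*
$$\mathbf P_{\boldsymbol\beta}\Big(\sqrt n\|\tilde{\boldsymbol\beta}_n-\boldsymbol\beta\|>\exp\{\delta_n\sqrt{\ell_2(n)}\}\ \text{ infinitely often}\Big)=1.$$

The closing remark in Section 3 of (CL10) raises the question of coefficients that shrink with $n$. It is known that the law of a Lasso-type estimator cannot be estimated uniformly over neighborhoods of radius $O(n^{-1/2})$; see (LP06) and (PL09). The next result quantifies the much wider region of failure that strong consistency forces. Let $\mathbf v_1,\dots,\mathbf v_p$ be the standard basis of $\mathbb R^p$.

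**Theorem 3.6** (A LOWER BOUND FOR EVERY BOOTSTRAP). *Assume (C.1) and (C.2) with $\lambda_0>0$, and let the errors have density (3.3). Suppose that $\beta_j=0$, and let $\tilde G_n$ be any estimator that is strongly consistent at $\boldsymbol\beta$. Let $\boldsymbol\beta_n=\boldsymbol\beta+s_n\mathbf v_j$, where $\sqrt n\,s_n\to\infty$ and $K_n(s_n\mathbf v_j)\le\frac14\log\log n$ for all large $n$. Then*
$$\limsup_{n\to\infty}\mathbf P_{\boldsymbol\beta_n}\big(\varrho(\tilde G_n,G_{n,\boldsymbol\beta_n})>\kappa\big)=1,$$
*where $\kappa>0$ depends only on $\mathbf C$, $\lambda_0$, $j$ and the signs of the components of $\boldsymbol\beta$.*

**Corollary 3.7** (THE SMALLEST COEFFICIENTS THAT CAN BE HANDLED).

*(a) Assume (C.1)–(C.3). Fix $\delta>0$ and put $a_n=n^{-1/2}\exp\{\delta\sqrt{\ell_2(n)}\}$. Then $\hat G_n[\mathsf H_{a_n}\check{\boldsymbol\beta}_n]$ is strongly consistent at every $\boldsymbol\beta$. It is also consistent in probability along every sequence $\boldsymbol\beta_n$ whose nonzero components have modulus at least $2a_n$.*

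*(b) If $\delta_n\to0$ and $\delta_n\sqrt{\ell_2(n)}\to\infty$, there is a design satisfying (C.1) on which $s_n=n^{-1/2}\exp\{\delta_n\sqrt{\ell_2(n)}\}$ meets the requirements of Theorem 3.6. Hence, for $\lambda_0>0$, no estimator has both properties in (a) on all designs if $\delta$ is replaced by $\delta_n$.*

**Remark:** The designs that rule out the iterated logarithm rate necessarily violate the third moment condition of (CL10). That condition is not needed for their limit theorem, however. Lemma 4.4 below, with $\mathbf b_n=\hat{\boldsymbol\beta}_n$, gives the same random limit under (C.1)–(C.3). These designs therefore have the usual weak limits for both the Lasso and its bootstrap.

## 4 Proofs

Let $M$ denote a finite constant that does not depend on $n$ and may change from line to line. Put $\mathbf W_n=n^{-1/2}\sum_{i\le n}\mathbf x_i\epsilon_i$. Condition (C.1) implies $\max_{i\le n}\|\mathbf x_i\|^2=o(n)$. The optimality conditions for (1.2) give $\|\mathbf C_n\mathbf T_n-\mathbf W_n\|_\infty\le\lambda_n/(2\sqrt n)$. Therefore
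$$\mathbf T_n=\mathbf C_n^{-1}\mathbf W_n+O(1),\tag{4.1}$$
with a nonrandom bound on the remainder.

For $t\ge1$, $v\ge0$ and integers $j\ge0$, write
$$\phi(t,v)=\frac1{h(te^v)\psi(e^v)},\qquad\gamma(t)=\int_0^t\phi(t,v)\,dv,\qquad B_j(t)=\mathbb N\cap(te^j,te^{j+1}].$$
Then $0<\phi\le1$, the function $\phi$ is nonincreasing in each argument, and $\Gamma=\Gamma(h,\psi)=\sup_t\gamma(t)$.

**Lemma 4.1.** *Suppose that $\Gamma<\infty$. Let $w_i\ge0$ satisfy $\sum_{i\le n}w_i\psi(w_i)\le An$ for all $n$, where $A>0$. Then*
$$N(t):=\#\{i:ih(i)\le tw_i\}\le Mt\qquad\text{for all }t>0.$$

*Proof of Lemma 4.1.* First let $t\ge1$. An index $i\in B_j(t)$ counted by $N(t)$ has $w_i\ge e^jh(te^j)\ge e^j$, and hence $w_i\psi(w_i)\ge e^j/\phi(t,j)$. Thus $B_j(t)$ contributes at most $eAt\,\phi(t,j)$ indices.

A count that is smaller than one is zero, and this removes all distant blocks. Put $D=1+eA\Gamma$ and $s=Dt$. Monotonicity gives $s\phi(s,s)\le\gamma(s)\le\Gamma$. If $j\ge2s$, then $te^j\ge se^s$ and $e^j\ge e^s$, so
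$$eAt\,\phi(t,j)\le eAt\,\phi(s,s)\le eA\Gamma/D<1.$$
Only the indices $i\le t$ and the blocks with $j<2Dt$ remain. Consequently,
$$N(t)\le t+eAt\Big(1+\int_0^{2Dt}\phi(t,v)\,dv\Big)\le t+eAt(1+2D\Gamma).$$

Since $w_i\le Ai$, we have $N(t)=0$ for $t<1/A$. For $1/A\le t<1$, use $N(t)\le N(1)\le AN(1)t$. $\square$

The next lemma uses Sakhanenko's strong approximation theorem in the following form; see (Ein87) and (Sha95). Let $\xi_i$ be independent with mean zero, let $0<g_i\uparrow\infty$, and suppose that $\sum\mathbf E|\xi_i|^3/g_i^3<\infty$. Then $\{\xi_i\}$ can be realized on one space with a sequence of independent variables $Z_i\sim N(0,\operatorname{Var}\xi_i)$ so that $\sum_{i\le n}(\xi_i-Z_i)=o(g_n)$ a.s.

**Lemma 4.2.** *Assume (C.1), (C.3), (C.4) and $\Gamma<\infty$, and let $\mathbf a$ be a unit vector. On a suitable probability space, almost surely,*
$$\mathbf a'\mathbf W_n=\zeta_n+o(\sqrt{h(n)}),\qquad\text{where}\quad\limsup_n\frac{\zeta_n^2}{2\log\log n}=\sigma^2\mathbf a'\mathbf C\mathbf a.$$

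*Proof of Lemma 4.2.* Put $c_i=\mathbf a'\mathbf x_i$, $X_i=c_i\epsilon_i$, $g_i=\sqrt{ih(i)}$ and $r_i=g_i^2/c_i^2\in(0,\infty]$. Lemma 4.1, with $w_i=\|\mathbf x_i\|^2$, gives $\#\{i:r_i\le t\}\le Mt$. Integration by parts then gives, for $z>0$,
$$\sum_{r_i<z}r_i^{-1/2}\le2Mz^{1/2},\qquad\sum_{r_i\ge z}r_i^{-3/2}\le3Mz^{-1/2}.$$
Take $z=\epsilon_1^2$, multiply by $|\epsilon_1|$ and $|\epsilon_1|^3$ respectively, and take expectations. As the errors are identically distributed,
$$\sum_i\frac{\mathbf E|X_i|\mathbf 1(|X_i|>g_i)}{g_i}+\sum_i\frac{\mathbf E|X_i|^3\mathbf 1(|X_i|\le g_i)}{g_i^3}\le5M\sigma^2.$$

Let $\xi_i$ be $X_i\mathbf 1(|X_i|\le g_i)$ minus its mean. By the convergence of the first series, the Borel–Cantelli lemma and Kronecker's lemma, $\sum_{i\le n}(X_i-\xi_i)=o(g_n)$ a.s. By the convergence of the second series, the strong approximation theorem applies to the $\xi_i$.

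Since $r_i\to\infty$, we have $\operatorname{Var}\xi_i=c_i^2(\sigma^2+o(1))$. Hence $\sum_{i\le n}\operatorname{Var}\xi_i\sim n\sigma^2\mathbf a'\mathbf C\mathbf a$. The Gaussian law of the iterated logarithm now gives the claim with $\zeta_n=n^{-1/2}\sum_{i\le n}Z_i$. $\square$

**Lemma 4.3.** *Suppose that $\Gamma=\infty$. There are $w_i\ge0$ with*
$$n^{-1}\sum_{i\le n}w_i\to1,\qquad\sum_{i\le n}w_i\psi(w_i)=O(n),$$
*and a symmetric error law satisfying (C.3), such that $S_n=\sum_{i\le n}\sqrt{w_i}\,\epsilon_i$ obeys $\limsup_nS_n^2/(nh(n))=\infty$ a.s.*

*Proof of Lemma 4.3.* Since $\gamma(t)\le t$ and $\Gamma=\infty$, we can choose $t_k$ with
$$\gamma(t_k)\ge100k^3,\qquad t_{k+1}\ge t_ke^{t_k+1}.$$
The blocks $B_j(t_k)$, for $0\le j\le t_k$ and $k\ge1$, are then disjoint. Fix $k$, write $t=t_k$, and for integers $0\le j\le t$ put
$$H_j=h(te^{j+1}),\qquad m_j=\lceil e^{j+1}H_j\rceil,\qquad d_j=\lceil m_j\psi(m_j)\rceil,\qquad q_j=\frac1{H_j\psi(m_j)}.$$
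Note that $m_j\le d_j\le4e^{j+1}/q_j\le11e^j/q_j$.

If $H_j\le e^j$, then $m_j\le e^{2j+2}$ and so $q_j\ge\phi(t,2j+2)$. If $H_j>e^j$, then $\phi(t,2j+2)<e^{-j}$. In both cases $q_j\ge\phi(t,2j+2)-e^{-j}$. Summing and using monotonicity,
$$\sum_{0\le j\le t}q_j\ge\tfrac12(\gamma(t)-2)-2\ge50k^3-3.$$
Call $j$ *good* if $tq_j\ge11k$. The other indices contribute at most $22k$ to this sum, so $\sum_{j\text{ good}}q_j\ge22k^3$.

The block $B_j(t)$ has at least $te^j$ elements. For good $j$, it therefore contains at least $\lfloor tq_j/11\rfloor\ge tq_j/22$ disjoint segments of $d_j$ consecutive integers. In each segment, set $w_i=m_j$ at the last index and $w_i=0$ at the preceding $m_j-1$ indices. Let $I_k$ be the set of these last indices. Then
$$|I_k|\ge k^3t_k,\qquad t_kw_i\ge ih(i)\quad\text{for }i\in I_k.\tag{4.2}$$
Do this for every $k$, and set $w_i=1$ at all remaining indices.

The weights in a complete segment add up to its length. Thus $\sum_{i\le n}w_i=n$ unless $n$ lies in a segment. If it lies in a segment of $B_j(t_k)$, then
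$$\Big|n^{-1}\sum_{i\le n}w_i-1\Big|\le\frac{m_j}{t_ke^j}\le\frac{2e}{t_kq_j}\le\frac1k.$$
Also, $m_j\psi(m_j)\le d_j$ gives $\sum_{i\le n}w_i\psi(w_i)\le(1+\psi(1))n$.

Let $\epsilon_1$ take each of the values $\pm\sqrt{kt_k}$ with probability $1/(4k^3t_k)$, for $k\ge1$, and the value zero otherwise. Its variance is $\frac12\sum k^{-2}$. By (4.2), the probabilities of the independent events $\{\epsilon_i^2=kt_k\}$, for $i\in I_k$ and $k\ge1$, have an infinite sum. Hence, almost surely, for infinitely many $k$ some $i\in I_k$ satisfies
$$(S_i-S_{i-1})^2=w_i\epsilon_i^2\ge k\,ih(i).$$
As $nh(n)$ is increasing, $S_n^2/(nh(n))$ is unbounded. $\square$

To pass from scalar weights to a design in $\mathbb R^p$, we always take
$$\mathbf x_{p(i-1)+j}=\sqrt{pw_i}\,\mathbf v_j,\qquad i\ge1,\quad1\le j\le p.\tag{4.3}$$
If $\bar w_n=n^{-1}\sum_{i\le n}w_i\to1$, this design satisfies (C.1) with $\mathbf C=\mathbf I$, and $\mathbf C_{pn}=\bar w_n\mathbf I$.

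The next lemma is a version of the limit theorem of (CL10), proved with the coupling argument of (Fre81). Put $D(t,u)=|t+u|-|t|$ for real $t$, and $D(\pm\infty,u)=\pm u$. For positive definite $\mathbf A$, $\lambda\ge0$ and $\mathbf t\in[-\infty,\infty]^p$, let
$$U(\mathbf A,\mathbf w,\lambda,\mathbf t)=\operatorname*{argmin}_{\mathbf u}\Big\{\mathbf u'\mathbf A\mathbf u-2\mathbf u'\mathbf w+\lambda\sum_jD(t_j,u_j)\Big\}.$$
Let $\nu(\mathbf t)$ be the law of $U(\mathbf C,\mathbf W,\lambda_0,\mathbf t)$, where $\mathbf W\sim N(\mathbf 0,\sigma^2\mathbf C)$.

**Lemma 4.4.** *Assume (C.1)–(C.3). Let $\boldsymbol\beta_n$ be nonrandom, and let the data at stage $n$ be $y_i=\mathbf x_i'\boldsymbol\beta_n+\epsilon_i$, $i\le n$.*

*(a) The map $\nu$ is continuous, and $\varrho(G_{n,\boldsymbol\beta_n},\nu(\sqrt n\boldsymbol\beta_n))\to0$.*

*(b) If $\mathbf b_n-\boldsymbol\beta_n\to\mathbf 0$ a.s., then $\varrho(\hat G_n[\mathbf b_n],\nu(\sqrt n\mathbf b_n))\to0$ a.s.*

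*(c) If $\lambda_0>0$ and $t_j=0$, then $\inf\{\varrho(\nu(\mathbf t),\nu(\mathbf s)):|s_j|=\infty\}>0$.*

*Proof of Lemma 4.4.* The function $D$ is jointly continuous and convex in $u$, and $|D(t,u)|\le|u|$. So the minimizer $U$ is unique and locally bounded, and therefore continuous in all its arguments. Moreover,
$$\mathbf T_n=U(\mathbf C_n,\mathbf W_n,\lambda_n/\sqrt n,\sqrt n\boldsymbol\beta_n),\qquad\mathbf T_n^*=U(\mathbf C_n,\mathbf W_n^*,\lambda_n/\sqrt n,\sqrt n\mathbf b_n),$$
where $\mathbf W_n^*=n^{-1/2}\sum_{i\le n}\mathbf x_ie_i^*$. Lindeberg's theorem gives $\mathbf W_n\xrightarrow{d}\mathbf W$. Part (a) follows from the continuous mapping theorem, applied along subsequences on which $\sqrt n\boldsymbol\beta_n$ converges in the compact set $[-\infty,\infty]^p$.

For (b), let $d_2$ be the quadratic Wasserstein distance and let $F$ be the error law. The empirical law of the errors tends to $F$ in $d_2$ almost surely. Its squared distance from the empirical law of the residuals is at most $(\mathbf b_n-\boldsymbol\beta_n)'\mathbf C_n(\mathbf b_n-\boldsymbol\beta_n)\to0$. The mean of the residuals thus tends to zero, and the law $\hat F_n$ of $e_1^*$ satisfies $d_2(\hat F_n,F)\to0$ a.s.

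Couple the summands independently. Since $\hat F_n$ and $F$ both have mean zero, the squared $d_2$ distance between the conditional law of $\mathbf W_n^*$ and the law of $\mathbf W_n$ is at most $\operatorname{tr}(\mathbf C_n)\,d_2(\hat F_n,F)^2$. The argument for (a) now applies on almost every sample path.

For (c), let $\mathbf w^0$ have components $\lambda_0\operatorname{sgn}(t_k)/2$, so that $U(\mathbf C,\mathbf w^0,\lambda_0,\mathbf t)=\mathbf 0$. For $\mathbf w$ near $\mathbf w^0$, the minimizer $\mathbf u$ subject to $u_j=0$ is near $\mathbf 0$. It then satisfies $2|(\mathbf w-\mathbf C\mathbf u)_j|<\lambda_0$, so it is the unconstrained minimizer. Hence $\nu(\mathbf t)$ gives positive mass to $\{u_j=0\}$.

If $|s_j|=\infty$, then $D(s_j,\cdot)$ is linear, so adding $r\mathbf C\mathbf v_j$ to $\mathbf w$ adds $r\mathbf v_j$ to the minimizer. By Fubini's theorem, $\nu(\mathbf s)$ gives no mass to $\{u_j=0\}$. Thus $\nu(\mathbf t)$ lies outside the compact set $\{\nu(\mathbf s):|s_j|=\infty\}$. $\square$

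We shall use the following elementary properties of $K_n$. It is even, and nondecreasing in $n$. For $r\ge1$,
$$\begin{gathered}\log(1+n\boldsymbol\theta'\mathbf C_n\boldsymbol\theta)\le K_n(\boldsymbol\theta)\le n\boldsymbol\theta'\mathbf C_n\boldsymbol\theta,\\ K_n(\boldsymbol\theta_1+\boldsymbol\theta_2)\le2K_n(\boldsymbol\theta_1)+2K_n(\boldsymbol\theta_2),\qquad K_n(r\boldsymbol\theta)\le r^2K_n(\boldsymbol\theta).\end{gathered}\tag{4.4}$$
The second line follows from $1+(a+b)^2\le(1+a^2)^2(1+b^2)^2$ and Bernoulli's inequality. Put $n_k=k!$, so that $\log\log n_k\sim\log k$.

**Lemma 4.5.** *Assume (C.1), and let the errors have density (3.3).*

*(a) For every event $B$ determined by $y_1,\dots,y_n$, we have $\mathbf P_{\boldsymbol\beta+\boldsymbol\theta}(B)^2\le e^{3K_n(\boldsymbol\theta)}\mathbf P_{\boldsymbol\beta}(B)$.*

*(b) If $K_{n_k}(\boldsymbol\theta_k)\le\frac13\log k$ for all large $k$, then $\boldsymbol\theta_k\to\mathbf 0$ and $K_{n_{k-1}}(\boldsymbol\theta_k)\to0$.*

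*Proof of Lemma 4.5.* By the symmetry of $f$ and the bound $4z^2\le(1+z^2)^2$,
$$\int\frac{f(z-d)^2}{f(z)}\,dz=\mathbf E\Big(1+\frac{2d\epsilon_1+d^2}{1+\epsilon_1^2}\Big)^2\le1+3d^2+d^4\le(1+d^2)^3.$$
The likelihood ratio of the first $n$ observations therefore has second moment at most $e^{3K_n(\boldsymbol\theta)}$. The Cauchy–Schwarz inequality gives (a).

In (b), the first inequality of (4.4) gives $n_k\|\boldsymbol\theta_k\|^2\le Mk^{1/3}$. The second then gives $K_{n_{k-1}}(\boldsymbol\theta_k)\le Mk^{-2/3}$. $\square$

**Lemma 4.6.** *(a) Under (C.1), if $K_n(\boldsymbol\theta_n)=O(\ell_2(n))$, then $\log^+(n\|\boldsymbol\theta_n\|^2)=o(\sqrt{\ell_2(n)})$.*

*(b) For every positive sequence $\delta_n\to0$, some design satisfying (C.1) has*
$$\sup\big\{K_n(\boldsymbol\theta):\sqrt n\|\boldsymbol\theta\|\le\exp\{\delta_n\sqrt{\ell_2(n)}\}\big\}=o(\ell_2(n)).$$

*Proof of Lemma 4.6.* (a) Put $R=R_n=n\|\boldsymbol\theta_n\|^2$. By (4.4), $R\le(\log n)^M\le n$ for large $n$. Let $\eta$ be the smallest eigenvalue of $\mathbf C$, and fix an integer $q\ge1$. By (C.1), for all large $u$ the matrix $\sum_{u<i\le ue^{1/q}}\mathbf x_i\mathbf x_i'$ has smallest eigenvalue at least $\eta u/(2q)$.

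Apply this with $u=ne^{-l/q}$ for the integers $1\le l\le\frac q2\log R$. These values satisfy $u\ge n/\sqrt R\ge\sqrt n$, and the corresponding ranges of $i$ are disjoint. Each range contributes at least $\log(1+\eta\sqrt R/(2q))$ to $K_n(\boldsymbol\theta_n)$. So for large $n$, and for $R$ above a constant depending on $q$ and $\eta$,
$$K_n(\boldsymbol\theta_n)\ge\Big\lfloor\frac q2\log R\Big\rfloor\log\Big(1+\frac{\eta\sqrt R}{2q}\Big)\ge\frac q5(\log R)^2.$$
Hence $\limsup_n(\log^+R_n)^2/\ell_2(n)\le(5/q)\limsup_nK_n(\boldsymbol\theta_n)/\ell_2(n)$. Let $q\to\infty$.

(b) Let $q_m\le2^m$, $m\ge0$, be a nondecreasing sequence of powers of two that tends to infinity. Split the integers in $(2^m,2^{m+1}]$ into $q_m$ equal segments. Set $w_i=2^m/q_m$ at the last index of each segment and $w_i=0$ at its other indices, and set $w_1=1$. Then $\bar w_n\to1$. Use the design (4.3).

If $2^m<n\le2^{m+1}$ and $n\|\boldsymbol\theta\|^2\le R$ with $R\ge1$, then
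$$K_n(\boldsymbol\theta)\le2pq_m\sum_{l=0}^m\log(1+pR2^{l-m})\le Mq_m(1+\log R)^2,$$
where $M$ depends only on $p$. Take $\log R=2\delta_n\sqrt{\ell_2(n)}$. The right side divided by $\ell_2(n)$ is $Mq_m(\ell_2(n)^{-1/2}+2\delta_n)^2$. This tends to zero if $q_m$ grows slowly enough. $\square$

*Proof of Theorem 3.1.* (a) Apply Lemma 4.2 to each coordinate and use (4.1). This gives both order bounds. If $h=\ell_2$, it follows that $\mathbf T_n=\mathbf C^{-1}\mathbf W_n+o(\sqrt{\ell_2(n)})$ a.s. Lemma 4.2, applied in the direction of $\mathbf C^{-1}\mathbf a$, then gives (3.2).

(b) Replacing $h$ and $\psi$ by $h(p\,\cdot)$ and $\psi(p\,\cdot)$ changes $\phi(t,v)$ to $\phi(t,v+\log p)$. This lowers $\gamma(t)$ by at most $\log p$, so $\Gamma$ remains infinite. Take the weights and the error law that Lemma 4.3 provides for the new pair. The design (4.3) satisfies (C.1) and (C.4). By (4.1),
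$$T_{pn,j}=\bar w_n^{-1}n^{-1/2}\sum_{i\le n}\sqrt{w_i}\,\epsilon_{p(i-1)+j}+O(1).$$
Lemma 4.3 now gives $\limsup_nT_{pn,j}^2/h(pn)=\infty$ a.s. $\square$

*Proof of Corollary 3.2.* The key identity is
$$\int_t^{e^t}\frac{du}{u\Lambda(u)}=1,\qquad t\ge1.\tag{4.5}$$
It holds at $t=1$ because $\Lambda=1$ on $[1,e]$. The left side has derivative zero because $\Lambda(e^t)=t\Lambda(t)$. In particular, (4.5) implies $\sum1/(i\Lambda(i))=\infty$.

(a) For $\psi\equiv1$ we have $\gamma(t)=\int_t^{te^t}du/(uh(u))$. Since $te^t\le\exp(e^t)$, two applications of (4.5) give $\Gamma(\Lambda,1)\le2$.

Given $\delta_n\to0$, let $h(u)=\max\{\ell_2(u),\max_{n\le u}\delta_n\Lambda(n)\}$. This function is nondecreasing and $o(\Lambda)$. By (4.5), $\gamma(t)\ge\inf_{u\ge t}\Lambda(u)/h(u)\to\infty$. Both claims follow from Theorem 3.1.

(b) For $h=\ell_2$ and $\psi=\psi_*$, splitting the integral in (3.1) at $u=t$ gives
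$$\gamma(t)\le\frac1{\ell_2(t)}\int_1^t\frac{du}{u\ell_1(u)}+\int_t^{e^t}\frac{du}{u\Lambda(u)}\le3.$$
For $u\ge t$ we have $\ell_2(tu)\le2\ell_2(u)$. So if $\psi=o(\psi_*)$, then $\gamma(t)\ge\frac12\inf_{u\ge t}\psi_*(u)/\psi(u)\to\infty$. Apply Theorem 3.1 again. $\square$

*Proof of Corollary 3.3.* Let $\mathbf b_n=\mathsf H_{a_n}\hat{\boldsymbol\beta}_n$ and $\mathbf t=\lim\sqrt n\boldsymbol\beta\in\{0,\pm\infty\}^p$. By Corollary 3.2(a), $\mathbf b_n\to\boldsymbol\beta$ a.s., so Lemma 4.4(b) applies. By Lemma 4.4(a), $G_{n,\boldsymbol\beta}\to\nu(\mathbf t)$.

Suppose that, for each $j$ with $\beta_j=0$, we have $|T_{n,j}|\le\sqrt n\,a_n$ eventually. Then $\sqrt n\mathbf b_n\to\mathbf t$, and hence $\hat G_n[\mathbf b_n]\to\nu(\mathbf t)$.

Suppose instead that $|T_{n,j}|>\sqrt n\,a_n$ infinitely often for one such $j$. Then $\sqrt n|b_{n,j}|\to\infty$ along a subsequence. Lemma 4.4(c) gives $\limsup_n\varrho(\hat G_n[\mathbf b_n],G_{n,\boldsymbol\beta})>0$.

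In part (a), Theorem 3.1 shows that the first case occurs almost surely when $\Gamma<\infty$. When $\Gamma=\infty$, it provides an example in which the second case occurs almost surely. In part (b), equation (3.2) with $\mathbf a=\mathbf v_j$ gives the first case for $c>c_0$ and the second for $c<c_0$. $\square$

*Proof of Theorem 3.4.* (a) Corollary 3.2(a) with $\lambda_n=0$ gives $\sqrt n\|\bar{\boldsymbol\beta}_n-\boldsymbol\beta\|=o(\log n)$ a.s. So $\boldsymbol\beta$ eventually lies in the ball over which $Q_n$ is minimized. Also $\hat\sigma_n\to\sigma$ a.s., so $\tau_n$ eventually belongs to the finite set of integers in $[\sigma,\sigma+3]$.

For each such integer $\tau$ and each real $s$, we have $\mathbf EL(s,\epsilon_1/\tau)\le1$. Thus $\prod_{i\le n}L(\mathbf x_i'\boldsymbol\theta,\epsilon_i/\tau)$ is a positive supermartingale starting at one. We have $|\Theta_m|\le3^pm^{2p}$. By the maximal inequality, the probability that this product exceeds $m^{2p+2}$ for some $n$ and some $\boldsymbol\theta\in\Theta_m$ is at most $3^pm^{-2}$. The Borel–Cantelli lemma gives, almost surely for large $n$,
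$$Q_n(\check{\boldsymbol\beta}_n)\le Q_n(\boldsymbol\beta)\le(2p+2)\log m.\tag{4.6}$$

We next need a deterministic inequality. From $(1+a^2)(1+b^2)\ge(a+b)^2$ we obtain, with $r=d-s$,
$$L(s,z)\,L(-s,z-2d)\ge\frac{(1+sd)^2}{1+s^2}=(1+s^2)\Big(1+\frac{sr}{1+s^2}\Big)^2.$$
If $|r|\le1$, then $|sr|/(1+s^2)\le\frac12$, and the logarithm of the last factor is at least $-4|sr|/(1+s^2)$. Now $4|sr|\le s^2/2+8r^2$ and $s^2/(1+s^2)\le\log(1+s^2)$. Hence
$$\log L(s,z)+\log L(-s,z-2d)\ge\tfrac12\log(1+s^2)-8r^2\qquad\text{for }|r|\le1.\tag{4.7}$$

Put $\mathbf d=(\check{\boldsymbol\beta}_n-\boldsymbol\beta)/(2\tau_n)$, and let $\boldsymbol\theta$ be a nearest point of $2^{-m/2}\mathbb Z^p$ to $\mathbf d$. For large $n$ we have $\|\mathbf d\|\le m2^{-m/2}$, so $\pm\boldsymbol\theta\in\Theta_m$. The numbers $r_i=\mathbf x_i'(\mathbf d-\boldsymbol\theta)$ satisfy $\max_{i\le n}|r_i|\to0$ and $\sum_{i\le n}r_i^2=O(1)$.

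Sum (4.7) over $i\le n$, with $s=\mathbf x_i'\boldsymbol\theta$, $d=\mathbf x_i'\mathbf d$ and $z=\epsilon_i/\tau_n$. Here $z-2d=(y_i-\mathbf x_i'\check{\boldsymbol\beta}_n)/\tau_n$, so (4.6) gives
$$\tfrac12K_n(\boldsymbol\theta)\le Q_n(\boldsymbol\beta)+Q_n(\check{\boldsymbol\beta}_n)+O(1)\le(4p+4)\log m+O(1).$$
Finally, by (4.4),
$$K_n(\check{\boldsymbol\beta}_n-\boldsymbol\beta)\le8\tau_n^2\Big(K_n(\boldsymbol\theta)+\sum_{i\le n}r_i^2\Big)=O(\log\log n).$$

(b) Let $c=1/25$ and $R_k(\boldsymbol\beta)=K_{n_k}(\tilde{\boldsymbol\beta}_{n_k}-\boldsymbol\beta)/\log k$. Fix $k_0\ge3$, and put
$$E(\boldsymbol\beta)=\{R_k(\boldsymbol\beta)\le c\text{ for all }k\ge k_0\},\qquad H(\boldsymbol\beta)=\mathbf P_{\boldsymbol\beta}(E(\boldsymbol\beta)).$$
The function $H$ is measurable by Fubini's theorem. Since $k_0$ is arbitrary, it suffices to prove that $H=0$ almost everywhere.

For large $k$, continuity allows us to choose $\boldsymbol\theta_k$ with $K_{n_k}(\boldsymbol\theta_k)=\frac13\log k$. By Lemma 4.5(b), there is $k_1\ge k_0$ such that $\|\boldsymbol\theta_k\|\le1$ and $2K_{n_{k-1}}(\boldsymbol\theta_k)\le c$ for $k\ge k_1$. On the event $E(\boldsymbol\beta+\boldsymbol\theta_k)$, with $k\ge k_1$, (4.4) gives
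$$R_l(\boldsymbol\beta)\le3c\quad\text{for }k_0\le l<k,\qquad R_k(\boldsymbol\beta)\ge\tfrac16-c>3c.$$

Let $F_k(\boldsymbol\beta)$ be the event that $k$ is the first index from $k_0$ on with $R_k(\boldsymbol\beta)>3c$. We have shown that $E(\boldsymbol\beta+\boldsymbol\theta_k)\subset F_k(\boldsymbol\beta)$. The latter event depends only on the first $n_k$ observations, so Lemma 4.5(a) gives $H(\boldsymbol\beta+\boldsymbol\theta_k)^2\le k\,\mathbf P_{\boldsymbol\beta}(F_k(\boldsymbol\beta))$. The events $F_k(\boldsymbol\beta)$ are disjoint. Therefore
$$\sum_{k\ge k_1}k^{-1}H(\boldsymbol\beta+\boldsymbol\theta_k)^2\le1\qquad\text{for every }\boldsymbol\beta.$$
Integrating over $\|\boldsymbol\beta\|\le r+1$ shows that $\sum_{k\ge k_1}k^{-1}\int_{\|\boldsymbol\beta\|\le r}H(\boldsymbol\beta)^2\,d\boldsymbol\beta$ is finite. The harmonic series diverges, so the integral is zero for every $r$. $\square$

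*Proof of Corollary 3.5.* Part (a) follows by applying Lemma 4.6(a) on each sample path on which Theorem 3.4(a) holds.

For (b), take the design of Lemma 4.6(b). On a path where $\sqrt n\|\tilde{\boldsymbol\beta}_n-\boldsymbol\beta\|\le\exp\{\delta_n\sqrt{\ell_2(n)}\}$ eventually, we have $K_n(\tilde{\boldsymbol\beta}_n-\boldsymbol\beta)=o(\ell_2(n))$. By Theorem 3.4(b), such paths have probability zero for almost every $\boldsymbol\beta$. $\square$

*Proof of Theorem 3.6.* Let $\mathbf t=\lim\sqrt n\boldsymbol\beta$ and $\mathbf t^+=\lim\sqrt n\boldsymbol\beta_n$, so that $t_j=0$ and $t_j^+=\infty$. By Lemma 4.4,
$$G_{n,\boldsymbol\beta}\to\nu(\mathbf t),\qquad G_{n,\boldsymbol\beta_n}\to\nu(\mathbf t^+),\qquad\kappa:=\tfrac13\varrho(\nu(\mathbf t),\nu(\mathbf t^+))>0.$$
Put $\boldsymbol\theta_k=s_{n_k}\mathbf v_j$ and $A_k=\{\varrho(\tilde G_{n_k},G_{n_k,\boldsymbol\beta+\boldsymbol\theta_k})\le\kappa\}$. Strong consistency implies that, $\mathbf P_{\boldsymbol\beta}$-almost surely, only finitely many $A_k$ occur. Also, $K_{n_k}(\boldsymbol\theta_k)\le\frac13\log k$ for large $k$.

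If the conclusion were false, there would be $\alpha>0$ with $\mathbf P_{\boldsymbol\beta+\boldsymbol\theta_k}(A_k)\ge3\alpha$ for all large $k$. Choose $k_0$ with $\mathbf P_{\boldsymbol\beta}(\bigcup_{l\ge k_0}A_l)\le\alpha^2$. Lemma 4.5, applied at sample size $n_{k-1}$, gives
$$\mathbf P_{\boldsymbol\beta+\boldsymbol\theta_k}\Big(\bigcup_{k_0\le l<k}A_l\Big)\le2\alpha\qquad\text{for large }k.$$
The disjoint events $F_k=A_k\setminus\bigcup_{k_0\le l<k}A_l$ therefore satisfy $\mathbf P_{\boldsymbol\beta+\boldsymbol\theta_k}(F_k)\ge\alpha$. By Lemma 4.5(a), $\mathbf P_{\boldsymbol\beta}(F_k)\ge\alpha^2/k$ for all large $k$. This contradicts $\sum_k\mathbf P_{\boldsymbol\beta}(F_k)\le1$. $\square$

*Proof of Corollary 3.7.* (a) Realize the models for all $n$ with one error sequence, as in Lemma 4.4. By equivariance and Corollary 3.5(a), $\|\check{\boldsymbol\beta}_n-\boldsymbol\beta_n\|=o(a_n)$ a.s. So, for large $n$, the vector $\mathbf b_n=\mathsf H_{a_n}\check{\boldsymbol\beta}_n$ has the same zeros and signs as $\boldsymbol\beta_n$, and $\mathbf b_n-\boldsymbol\beta_n\to\mathbf 0$.

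The nonzero components of both vectors have modulus greater than $a_n$, and $\sqrt n\,a_n\to\infty$. Hence $\sqrt n\mathbf b_n$ has the same limit as $\sqrt n\boldsymbol\beta_n$ along every subsequence on which the latter converges in $[-\infty,\infty]^p$. Lemma 4.4 gives $\varrho(\hat G_n[\mathbf b_n],G_{n,\boldsymbol\beta_n})\to0$ a.s. Since $a_n\to0$, every fixed $\boldsymbol\beta$ is covered.

(b) Use the design of Lemma 4.6(b), for which $K_n(s_n\mathbf v_j)=o(\ell_2(n))$. By (4.4), the same holds with $2s_n$ in place of $s_n$. Theorem 3.6, applied with $\boldsymbol\beta=\mathbf 0$ and $\boldsymbol\beta_n=2s_n\mathbf v_j$, gives the last assertion. $\square$
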